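# One-Pass Sampling of Subgradients of Convex Integral Functionals in Separable Reflexive Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a proper functional $I_f(x)=\int_T f(t,x)\,d\mu$ on a separable reflexive space, where $\mu$ is a probability and $f$ is a normal convex integrand with a summable affine minorant. For a suitable equivalent norm, we show that every subgradient of $I_f$ is almost surely the norm limit of the means of subgradients of $f(t_n,\cdot)$ along any stationary ergodic sample $(t_n)$. These subgradients come from an explicit recursion which does not involve $\mu$ and uses each $t_n$ once. No qualification condition and no moment condition on subgradients is needed. For independent samples we determine the weighted means that work for all such integrands. Finally, in a separable Hilbert space, we characterize the dimensions and step sizes for which the stochastic proximal point method, with independent samples, approaches the set of minimizers of every such functional for which this set is nonempty and bounded.

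*Keywords:* Normal convex integrand, subdifferential, fuzzy calculus, ergodic theorem, stochastic proximal point method

*Mathematics Subject Classification:* 49J52, 90C25, 90C15, 60F15

## 1. Introduction. Statements of the results.

Let $(T,\Sigma,\mu)$ be a complete probability space and $X$ a separable reflexive Banach space. Let $f:T\times X\to\mathbb R\cup\{+\infty\}$ be a *normal convex integrand*: $f$ is $\Sigma\otimes\mathcal B(X)$-measurable and each $f_t=f(t,\cdot)$ is convex and closed. We put
$$I_f(x)=\int_T f(t,x)\,d\mu,\qquad D=\operatorname{dom}I_f,$$
and adopt the two standing assumptions of Ioffe [13]:

**(A₁)** $f(t,x)\ge\langle a(t),x\rangle+\alpha(t)$ for all $x$ and almost all $t$, where $a:T\to X^*$ and $\alpha:T\to\mathbb R$ are summable (in the sense of Bochner);

**(A₂)** $f(\cdot,\bar x)$ is summable for some $\bar x\in X$.

Under them $I_f$ is proper, closed and convex. After a change on a null set, every $f_t$ is proper and satisfies the inequality in (A₁). A $\sigma$-finite measure reduces to a probability by a change of density.

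Theorem 1.2 of [13] describes $\partial I_f$ without any qualification condition. It represents each $x^*\in\partial I_f(x)$ as a norm limit of integrals $\int_T x_n^*(t)\,d\mu$, where $x_n^*(t)\in\partial f_t(x_n(t))$, the mappings $x_n(\cdot)$ tend to $x$ in $L^p$, and
$$\int_T f(t,x_n(t))\,d\mu\to I_f(x),\qquad \int_T\langle x_n^*(t),x-x_n(t)\rangle\,d\mu\to0 .$$
Two limiting processes are involved, one after the other: integration over $T$, and then $n\to\infty$. Moreover, each $x_n(\cdot)$ solves a minimization problem that couples all values of $t$.

We ask whether the two processes can be merged. *Can a subgradient of $I_f$ be recovered by drawing points $t_1,t_2,\dots$ from $\mu$, choosing one subgradient of each $f_{t_n}$ as it arrives, without knowledge of $\mu$, and averaging?*

Subgradients at $x$ itself will not do. In the example $f(t,x)=x^2/t$, $T=(0,1)$, of [13] they all vanish at $x=0$, whereas $\partial I_f(0)=\mathbb R$. Nevertheless the answer is positive under (A₁) and (A₂) alone.

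We first choose the norm. Set $\Delta(x,y)=2\|x\|^2+2\|y\|^2-\|x+y\|^2$. We call the norm *regular* if its square is Fréchet differentiable and it is both locally and weakly uniformly rotund (see [11]), that is:

- $\Delta(x,x_n)\to0$ implies $\|x_n-x\|\to0$;
- for bounded sequences, $\Delta(x_n,y_n)\to0$ implies $x_n-y_n\to0$ weakly.

The usual norms of Hilbert spaces and of $L^p$, $1<p<\infty$, are regular. Every separable reflexive space has an equivalent regular norm. Indeed, it has an equivalent locally uniformly rotund and Fréchet differentiable norm [21]. It suffices to add $\sum 2^{-i}\langle e_i^*,x\rangle^2$ to the square of that norm, with $(e_i^*)$ dense in the dual unit ball; this adds $\sum 2^{-i}\langle e_i^*,x-y\rangle^2$ to $\Delta(x,y)$. For a regular norm, the derivative $J$ of $\frac12\|\cdot\|^2$ is norm-to-norm continuous.

Given $(u,u^*)\in X\times X^*$, put
$$h(y)=\tfrac12\|y-u\|^2-\langle u^*,y\rangle .$$
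The function $I_f+h$ has a unique minimizer $z$. Equivalently, there is a unique pair $(z,z^*)$ with
$$z^*\in\partial I_f(z),\qquad z^*+J(z-u)=u^*. \tag{1}$$
Clearly $(z,z^*)=(u,u^*)$ if and only if $u^*\in\partial I_f(u)$.

For weights $w_n>0$ we write
$$W_n=w_1+\dots+w_n,\qquad M_n[c_k]=\frac1{W_n}\sum_{k=1}^n w_kc_k .$$
Given a sequence $(t_n)\subset T$, we imitate (1) by the recursion
$$x_n^*\in\partial f_{t_n}(x_n),\qquad M_n[x_k^*]+J(x_n-u)=u^*,\qquad n=1,2,\dots \tag{2}$$
It has a unique solution, because it says that $x_n$ minimizes the closed, coercive and strictly convex function
$$w_nf(t_n,y)+\Big\langle\sum_{k<n}w_kx_k^*,\,y\Big\rangle+W_nh(y).$$
Thus step $n$ needs only the function $f_{t_n}$ and one stored vector. In a Hilbert space, with $\gamma_n=w_n/W_n$, the recursion reads
$$x_n=\operatorname{prox}_{\gamma_nf_{t_n}}\big((1-\gamma_n)x_{n-1}+\gamma_n(u+u^*)\big), \tag{3}$$
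where $\operatorname{prox}_g(x)$ is the minimizer of $g+\frac12\|\cdot-x\|^2$.

**Theorem 1.1.** *Let $X$ be a separable reflexive space with a regular norm, and let $f$ be a normal convex integrand satisfying (A₁), (A₂). Let $(t_n)$ be a stationary ergodic sequence whose terms have law $\mu$, and let $w_n\equiv1$. Then with probability one, simultaneously for all $(u,u^*)\in X\times X^*$, the solutions of (1) and (2) satisfy*

(a) $\|x_n-z\|\to0$;

(b) $\|M_n[x_k^*]-z^*\|\to0$;

(c) $M_n[f(t_k,x_k)]\to I_f(z)$;

(d) $M_n[\langle x_k^*,z-x_k\rangle]\to0$.

*In particular, for almost every sample and all $(u,u^*)$,*
$$u^*\in\partial I_f(u)\iff x_n\to u\iff \frac{x_1^*+\dots+x_n^*}{n}\to u^* .$$

The other two theorems concern independent samples. They use the following condition on a sequence of positive numbers $\gamma_n$:

**(S)** $\sum\gamma_n=\infty$, and there is a $C$ such that $N(s):=\#\{n:\gamma_n\ge1/s\}\le Cs$ for all $s>0$.

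In other words, $(\gamma_n)$ belongs to weak $\ell^1$ but not to $\ell^1$. For a decreasing sequence the second requirement means $\gamma_n=O(1/n)$.

**Theorem 1.2.** *Let $X\ne\{0\}$ be a separable reflexive space with a regular norm. Let $w_n>0$ and $\gamma_n=w_n/W_n$, and let the $t_n$ be independent with law $\mu$.*

*If (S) holds, then for every normal convex integrand satisfying (A₁), (A₂) and every $(u,u^*)$, properties (a)–(d) hold almost surely.*

*If (S) fails, there are a probability space and an integrand, linear in $x$ and satisfying (A₁), (A₂), for which (a) and (b) fail with positive probability at $(u,u^*)=(0,0)$.*

The term $J(x_n-u)$ anchors the recursion, as the additional penalty on $u$ anchors the minimization problems of [13]. If we remove the anchor from (3), we obtain the stochastic proximal point method
$$x_n=\operatorname{prox}_{\gamma_nf_{t_n}}(x_{n-1}). \tag{4}$$
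The third theorem says when this can be done.

**Theorem 1.3.** *Let $X\neq\{0\}$ be a separable Hilbert space and let $\gamma_n>0$. The following are equivalent.*

(i) *For every probability space, every normal convex integrand satisfying (A₁), (A₂) for which $Z=\operatorname{argmin}I_f$ is nonempty and bounded, and every $x_0$, the iterates (4) along an independent sample from $\mu$ satisfy $\operatorname{dist}(x_n,Z)\to0$ almost surely.*

(ii) *$\dim X<\infty$ and (S) holds.*

*Moreover, there are the following examples, in which $T$ consists of two points of equal mass and $x_0=0$.*

(α) *If $\dim X=\infty$ and $\sum\gamma_n=\infty$, there is an integrand as in (i) with $D=\{0\}$ such that $\|x_n\|\to\infty$ for every sequence $(t_n)$.*

(β) *If $X=\mathbb R^2$ and (S) holds, there is an integrand as in (i) for which $(x_n)$ almost surely has no limit.*

We now compare these statements with earlier work. Qualification-free descriptions of $\partial I_f$ were developed after [13] by Lopez and Thibault [18] and by Correa, Hantoute and Pérez-Aros [10]. They are expressed through integrals over $T$. Epigraphical laws of large numbers, such as those of King and Wets [16] and Choirat, Hess and Seri [9], do use a sample. However, they concern the whole sum $\frac1n\sum_{k\le n}f_{t_k}$, so all past functions enter at stage $n$, and splitting a subgradient of that sum again requires a sum rule.

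For finite sums in Hilbert space, the product formula of Kato and Masuda [15] and the Dykstra-like algorithm of Bauschke and Combettes [4] need no qualification condition. Both return to each summand again and again. Theorem 1.1 covers finite sums in cyclic order, since the cyclic shift of a finite set is ergodic. For indicator functions in Hilbert space it then gives the convergence of Halpern's iteration [12] for cyclic projections, due to Bauschke [3]. For linear integrands it reduces to the ergodic theorem for Bochner summable functions.

For the method (4), the convergence theorems known to us assume either a Lipschitz-type bound on the $f_t$, or a selection of $\partial f_t$ at a minimizer with zero mean and finite second moment; see [1, 2, 5, 6] and the recent papers [19, 20]. Such a selection presupposes an exact subdifferentiation formula at the minimizer. Under (A₁), (A₂) the sets $\partial f_t(z)$ may have no summable selection at all, as for $f(t,x)=(1+x/t)^2$ on $(0,1)$ (compare [10, Example 1]), and they may even be empty.

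The stronger assumptions allow steps in $\ell^2\setminus\ell^1$, give convergence to a single minimizer [1], and work in infinite dimension [6, 20]. So Theorem 1.3 does not contain those results. It shows that each of these three features is lost under (A₁), (A₂), and it identifies what remains.

Several ingredients of the proofs are borrowed. Recursion (2) is an implicit form of Xiao's regularized dual averaging [22]. Identity (8) below is the three-point identity of Chen and Teboulle [8], summed as in the analysis of implicit online learning [17]. The use of convex combinations to return from many points to one follows Step 4 of the proof of Theorem 1.2 in [13]. The counting condition in (S), the truncation argument that exploits it, and its necessity for scalar weighted means are due to Jamison, Orey and Pruitt [14]. What Theorem 1.2 adds is that their condition also suffices for the nonlinear recursion (2).

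In example (α) the functional $I_f$ is strongly convex. The situation changes if strong convexity is required of the integrand.

**Corollary 1.4.** *Let $X$ be a separable Hilbert space and $f$ a normal convex integrand satisfying (A₁), (A₂). Suppose that for some $\kappa>0$ all the functions $f_t-\frac\kappa2\|\cdot\|^2$ are convex. If the $t_n$ are independent with law $\mu$ and (S) holds, then for every $x_0$ the iterates (4) converge in norm, almost surely, to the minimizer of $I_f$.*

**Proof.** Replacing $f$ by $f/\kappa$ and $\gamma_n$ by $\kappa\gamma_n$, we may assume $\kappa=1$. The minimizer $m(t)$ of $f_t-\langle a(t),\cdot\rangle$ is measurable, and
$$f(t,x)\ge\langle a(t),x\rangle+\alpha(t)+\tfrac12\|x-m(t)\|^2 .$$
Taking $x=\bar x$ shows that $m\in L^2$. Hence $g=f-\frac12\|\cdot\|^2$ satisfies (A₂), and (A₁) with $a-m$ in place of $a$.

Put $w_1=1$ and $w_n=\gamma_nW_{n-1}$ for $n\ge2$. Then $w_n/W_n=\gamma_n/(1+\gamma_n)$ for $n\geq2$, so these ratios satisfy (S). Let $(y_n)$ solve (2) for $g$ and $u=u^*=0$. By Theorem 1.2 it converges almost surely to the minimizer of $I_f$. Subtracting consecutive equations in (2), multiplied by $W_n$ and $W_{n-1}$, gives $y_n=\operatorname{prox}_{\gamma_nf_{t_n}}(y_{n-1})$ for $n\ge2$. This proximal mapping has Lipschitz constant $(1+\gamma_n)^{-1}$, and $\sum\gamma_n=\infty$. Therefore $x_n-y_n\to0$. □

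## 2. Proof of Theorem 1.1.

In order to use the argument again in Section 3, we allow any weights with
$$W_n\to\infty,\qquad w_n/W_n\to0 .$$
The assumptions on the sample and the equality $w_n\equiv1$ are used only in Steps 2 and 5.

**1.** By a *summable minorant* we mean a function $\ell(t,x)=\langle b(t),x\rangle+\beta(t)\le f(t,x)$ with summable $b$ and $\beta$. We claim that there is a sequence of summable minorants $\ell_j(t,x)=\langle b_j(t),x\rangle+\beta_j(t)$ such that
$$I_f=\sup_jL_j,\qquad L_j(x)=\int_T\ell_j(t,x)\,d\mu . \tag{5}$$

The conjugate of a normal integrand is normal [7, Corollary VII.2]. Thus $t\mapsto\operatorname{epi}f_t^*$ has a measurable graph and nonempty values in the separable Banach space $X^*\times\mathbb R$. By [7, Theorem III.22] it has a pointwise dense sequence of measurable selections. So there are measurable $c_i:T\to X^*$ and $\sigma_i:T\to\mathbb R$ with
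$$f(t,x)=\sup_i\big(\langle c_i(t),x\rangle+\sigma_i(t)\big).$$

Fix $x$ and an integer $m$. For each $t$, consider the pair $(a(t),\alpha(t))$ and those pairs $(c_i(t),\sigma_i(t))$, $i\le m$, for which $\|c_i(t)\|+|\sigma_i(t)|\le m$. Choose the first of them whose affine function has the largest value at $x$. This defines a summable minorant, and its value at $x$ increases to $f(t,x)$ as $m\to\infty$. By monotone convergence, $I_f$ is the supremum of the integrals of all summable minorants. The strict hypographs of these integrals are open in $X\times\mathbb R$, so by the Lindelöf property countably many suffice. This proves (5).

Next we fix some countable data, independent of $(u,u^*)$.

- Choose a countable $D_0\subset D$ such that the points $(y,I_f(y))$, $y\in D_0$, are dense in the graph of $I_f$ over $D$.
- Choose simple functions $b_{jm}$ with $\int_T\|b_j-b_{jm}\|\,d\mu\le1/m$. Let $\mathcal A$ be the family of their level sets and $\mathcal E$ the set of their values.
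- Let $\Phi$ consist of the summable functions $\|a\|$, $\alpha$, $\beta_j$, $\|b_j-b_{jm}\|$ and $f(\cdot,y)$, $y\in D_0$.

For $A\in\mathcal A$ put $\chi_A=1_A-\mu(A)$.

**2.** By Birkhoff's theorem, with probability one
$$M_n[\varphi(t_k)]\to\int_T\varphi\,d\mu\qquad\text{for all }\varphi\in\Phi, \tag{6}$$
and for all $A\in\mathcal A$ and $q\ge1$
$$\frac1n\sum_{k=1}^n\Big|\frac1q\sum_{i=1}^q\chi_A(t_{k+i})\Big|\to\varepsilon_q(A):=\mathbb E\Big|\frac1q\sum_{i=1}^q\chi_A(t_i)\Big| . \tag{7}$$
The same theorem and bounded convergence show that $\varepsilon_q(A)\to0$ as $q\to\infty$.

We fix a sample satisfying (6) and (7), and then an arbitrary pair $(u,u^*)$. The rest of the proof is deterministic.

**3.** Let $B(y,x)=h(y)-h(x)-\langle h'(x),y-x\rangle$. Put $W_0=0$ and $x_0=u$. By (2),
$$W_kh'(x_k)-W_{k-1}h'(x_{k-1})=-w_kx_k^* .$$
Also $B(y,x_{k-1})-B(x_k,x_{k-1})=h(y)-h(x_k)-\langle h'(x_{k-1}),y-x_k\rangle$. Hence for every $y$
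$$W_kB(y,x_k)-W_{k-1}B(y,x_{k-1})+W_{k-1}B(x_k,x_{k-1})=w_k\big(h(y)-h(x_k)+\langle x_k^*,y-x_k\rangle\big).$$
Set
$$E_n=\frac1{W_n}\sum_{k=1}^nW_{k-1}B(x_k,x_{k-1})\ge0,\qquad V_n=M_n[f(t_k,x_k)+h(x_k)] .$$
Summation gives
$$B(y,x_n)+E_n=h(y)-M_n[h(x_k)]+M_n[\langle x_k^*,y-x_k\rangle], \tag{8}$$
and, since $x_k^*\in\partial f_{t_k}(x_k)$,
$$B(y,x_n)+E_n+V_n\le h(y)+M_n[f(t_k,y)] . \tag{9}$$

We shall use two lower estimates:
$$B(y,x)\ge\tfrac12\big(\|y-u\|-\|x-u\|\big)^2,\qquad B(y,x)\ge\tfrac14\Delta(y-u,x-u). \tag{10}$$
The first follows from $\|Jv\|=\|v\|$ and $\langle Jv,v\rangle=\|v\|^2$. The second follows from $\langle h'(x),y-x\rangle\le2h(\frac{x+y}2)-2h(x)$.

**4.** We show that $(x_n)$ is bounded and varies slowly in the weak topology. Let $R_n=\max_{k\le n}\|x_k\|$. By (A₁),
$$V_n\ge M_n[\alpha(t_k)]-R_n\big(M_n[\|a(t_k)\|]+\|u^*\|\big).$$
Fix $y\in D_0$. By (6) and (9) there is a constant $K$ such that
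$$B(y,x_n)+E_n\le K(1+R_n)\quad\text{for all }n .$$
The first estimate in (10) gives $\|x_n\|\le K'+\sqrt{2K(1+R_n)}$ with a constant $K'$. The right-hand side is nondecreasing in $n$, so it also bounds $R_n$. Therefore $R=\sup R_n<\infty$, and $(E_n)$ is bounded.

Let $\eta>0$. Since $w_k\le\eta W_{k-1}$ for large $k$ and $W_n\to\infty$, we have $\limsup M_n[B(x_k,x_{k-1})]\le\eta\sup E_n$. Thus $M_n[B(x_k,x_{k-1})]\to0$.

Now let $e^*\in X^*$ and $\varepsilon>0$. By weak uniform rotundity and (10), there is a $\delta>0$ such that $|\langle e^*,y-x\rangle|\le\varepsilon$ whenever $\|x\|,\|y\|\le R$ and $B(y,x)<\delta$. Hence
$$|\langle e^*,x_k-x_{k-1}\rangle|\le\varepsilon+2R\|e^*\|\delta^{-1}B(x_k,x_{k-1}),$$
and consequently
$$M_n\big[\,|\langle e^*,x_k-x_{k-1}\rangle|\,\big]\to0 . \tag{11}$$

**5.** We claim that
$$M_n[\chi_A(t_k)\langle e^*,x_k\rangle]\to0\qquad\text{for all }A\in\mathcal A,\ e^*\in\mathcal E . \tag{12}$$
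Write $s_k=\langle e^*,x_k\rangle$. For each fixed $i$, the boundedness of $(s_k)$ and then (11) give
$$\frac1n\sum_{k=1}^n\chi_A(t_k)s_k=\frac1n\sum_{k=1}^n\chi_A(t_{k+i})s_{k+i}+o(1)=\frac1n\sum_{k=1}^n\chi_A(t_{k+i})s_k+o(1).$$
Averaging over $i=1,\dots,q$ and using (7), we get
$$\limsup_n\big|M_n[\chi_A(t_k)s_k]\big|\le R\|e^*\|\,\varepsilon_q(A).$$
Letting $q\to\infty$ proves (12).

**6.** Let $\nu=I_f(z)+h(z)$ be the minimum of $I_f+h$. We show that
$$\liminf_nV_n\ge\nu . \tag{13}$$
This inequality takes the place of a qualification condition.

Denote by $\bar b_j$ and $\bar b_{jm}$ the integrals of $b_j$ and $b_{jm}$. By (12), $M_n[\langle b_{jm}(t_k)-\bar b_{jm},x_k\rangle]\to0$. Together with (6) this gives
$$\limsup_n\big|M_n[\langle b_j(t_k)-\bar b_j,x_k\rangle]\big|\le2R/m$$
for every $m$, so the limit is zero. With $v_n=M_n[x_k]$ we therefore have, for each $j$,
$$V_n\ge M_n[\ell_j(t_k,x_k)]+h(v_n)=L_j(v_n)+h(v_n)+o(1).$$

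Take a subsequence along which $V_n$ tends to its lower limit and $v_n$ converges weakly to some $v$; this is possible by reflexivity. Then $\liminf V_n\ge L_j(v)+h(v)$ for all $j$. By (5) the supremum of the right-hand side is $I_f(v)+h(v)\ge\nu$, which proves (13).

**7.** By (6), (9) and (13), for every $y\in D_0$
$$\limsup_n\big(B(y,x_n)+E_n\big)\le I_f(y)+h(y)-\nu,\qquad \limsup_nV_n\le I_f(y)+h(y).$$
Let $y\to z$ within $D_0$ so that $I_f(y)\to I_f(z)$. We have
$$|B(y,x_n)-B(z,x_n)|\le|h(y)-h(z)|+\|y-z\|\sup_k\|h'(x_k)\|,$$
and the supremum is finite. It follows that
$$B(z,x_n)\to0,\qquad E_n\to0,\qquad V_n\to\nu .$$

Now (a) follows from (10) and local uniform rotundity. Property (b) follows from (1), (2) and the continuity of $J$. By (a), $M_n[h(x_k)]\to h(z)$, so $V_n\to\nu$ gives (c), and (8) with $y=z$ gives (d). The last assertion of the theorem follows from (a), (b) and (1). □

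**Remark.** In a Hilbert space $B(y,x)=\frac12\|y-x\|^2$ and $w_kx_k^*=w_k(u+u^*-x_k)-W_{k-1}(x_k-x_{k-1})$. So (a) and $E_n\to0$ also yield
$$M_n\big[\,\|x_k^*\|\,\|x_k-x_{k-1}\|\,\big]\to0 .$$
This is the counterpart of property (f₃) in Theorem 1.2 of [13], with the previous iterate in the role of the common point $u_n$.

## 3. Proof of Theorem 1.2.

Let $\mathcal F_n$ be the $\sigma$-algebra generated by $t_1,\dots,t_n$. For $\lambda>0$, the minimizer of $\lambda f_t+h-\langle p,\cdot\rangle$ is measurable in $t$ by normality [7, Chapter III]. It is weakly continuous in $p$, being the Gâteaux derivative of the continuous convex function $(\lambda f_t+h)^*$. Hence it is jointly measurable, and the iterates $x_n$ of (2) and of (4) are $\mathcal F_n$-measurable.

**1.** We need the truncation argument of [14] in a form that applies to adapted sequences.

**Lemma 3.1.** *Assume (S) and let the $t_n$ be independent with law $\mu$. Let $G\ge0$ be summable, and let $\xi_n$ be $\mathcal F_n$-measurable with $|\xi_n|\le G(t_n)$. Then almost surely $\sum\gamma_n^2G(t_n)^2<\infty$ and*
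$$\gamma_n\xi_n=\gamma_n\big(\mathbb E[\xi_n\mid\mathcal F_{n-1}]+r_n\big)+e_n,$$
*where $r_n\to0$ and $\sum e_n$ converges.*

**Proof.** For $s>0$,
$$\sum_{\gamma_n<1/s}\gamma_n^2\le\sum_{i\ge0}(2^is)^{-2}N(2^{i+1}s)\le\frac{4C}s .$$
Let $H_n$ be the event $\gamma_nG(t_n)<1$, and put $N(0)=0$. Then
$$\sum_n\mathbb P(H_n^c)=\int_TN(G)\,d\mu\le C\int_TG\,d\mu,\qquad \sum_n\mathbb E\big[\gamma_n^2G(t_n)^21_{H_n}\big]\le4C\int_TG\,d\mu .$$
So almost surely $H_n$ occurs for all large $n$, and $\sum\gamma_n^2G(t_n)^2<\infty$. Put
$$r_n=-\mathbb E[\xi_n1_{H_n^c}\mid\mathcal F_{n-1}],\qquad e_n=\gamma_n\big(\xi_n-\mathbb E[\xi_n1_{H_n}\mid\mathcal F_{n-1}]\big).$$
Since $\gamma_n\to0$, we have $|r_n|\le\int_{\{G\ge1/\gamma_n\}}G\,d\mu\to0$. For large $n$, $e_n$ equals $\gamma_n(\xi_n1_{H_n}-\mathbb E[\xi_n1_{H_n}\mid\mathcal F_{n-1}])$. These are the increments of a martingale bounded in $L^2$, so $\sum e_n$ converges. □

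**2.** Assume (S). Since $W_1/W_n=\prod_{k=2}^n(1-\gamma_k)$, the divergence of $\sum\gamma_n$ is equivalent to $W_n\to\infty$. Also $w_n/W_n\to0$. In the situation of Lemma 3.1, Kronecker's lemma therefore gives
$$M_n\big[\xi_k-\mathbb E[\xi_k\mid\mathcal F_{k-1}]\big]\to0\quad\text{almost surely}. \tag{14}$$

Taking $\xi_k=\varphi(t_k)$, $\varphi\in\Phi$, we obtain (6). Steps 3 and 4 of Section 2 then show that almost surely $(x_n)$ is bounded and (11) holds.

For $A\in\mathcal A$, $e^*\in\mathcal E$ and an integer $\rho\geq1$, apply (14) to
$$\xi_k=\chi_A(t_k)\,\langle e^*,x_{k-1}\rangle\,1_{\{\|x_{k-1}\|\le\rho\}} .$$
These variables are uniformly bounded and have zero conditional means. There are countably many choices of $(A,e^*,\rho)$, and $(x_n)$ is almost surely bounded. Hence almost surely $M_n[\chi_A(t_k)\langle e^*,x_{k-1}\rangle]\to0$ for all $A$ and $e^*$. By (11) this implies (12). Steps 6 and 7 of Section 2 now give (a)–(d).

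**3.** Assume that (S) fails. Take $f(t,x)=\xi(t)\langle e^*,x\rangle$, where $\|e^*\|=1$ and $\xi$ is summable and symmetric, and let $u=u^*=0$. Then $z=0$, $z^*=0$, and by (2)
$$\|x_n\|=\|M_n[x_k^*]\|=|M_n[\xi(t_k)]| .$$

If $\sum\gamma_n<\infty$, then $W_n$ has a finite limit. Let $\xi=\pm1$. The means $M_n[\xi(t_k)]$ converge to a variable of positive variance, which is nonzero with positive probability.

Suppose instead that the bound on $N$ fails. Then it fails on $s\ge1$, because a bound there makes $(\gamma_n)$ bounded and so extends to all $s>0$. Choose $s_j\ge1$ with $N(s_j)\ge2^js_j$, $j\geq1$, the value $+\infty$ being allowed. Let $|\xi|=2s_j$ on disjoint sets of measure $2^{-j}/s_j$, and $\xi=0$ elsewhere. Then $\xi$ is summable, and
$$\sum_n\mathbb P\big(\gamma_n|\xi(t_n)|\ge2\big)=\sum_j\frac{N(s_j)}{2^js_j}=\infty .$$
By the Borel–Cantelli lemma, almost surely
$$\gamma_n|\xi(t_n)|\ge2\ \text{ and }\ |\xi(t_n)|\ge2\quad\text{for infinitely many }n. \tag{15}$$
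Since $M_n[\xi(t_k)]=(1-\gamma_n)M_{n-1}[\xi(t_k)]+\gamma_n\xi(t_n)$, the means do not tend to zero. □

## 4. Proof of Theorem 1.3.

Steps 1–3 prove that (ii) implies (i). Steps 4 and 5 prove the converse together with (α), and Step 6 proves (β).

**1.** Assume (ii), let $f$ be as in (i), and put $\nu=\min I_f$. Fix $\varepsilon>0$. The set $\{x:\operatorname{dist}(x,Z)=\varepsilon\}$ is compact and $I_f>\nu$ on it. By (5) there are $q$ and $\eta>0$ such that
$$\psi:=\max_{j\le q}L_j\ge\nu+\eta$$
on this set. On $Z$ we have $\psi\le\nu$. Convexity of $\psi$ along the segment from $x$ to its projection on $Z$ gives
$$\psi(x)\ge\nu+\frac\eta\varepsilon\operatorname{dist}(x,Z)\qquad\text{if }\operatorname{dist}(x,Z)\ge\varepsilon .$$

Let $Y\subset Z$ be a finite $\varepsilon$-net of $Z$, and set
$$U(x)=\sqrt{1+\operatorname{dist}(x,Y)^2},\qquad\theta(x)=\frac{\nu-\psi(x)}{U(x)} .$$
Since $U(x)\le1+\varepsilon+\operatorname{dist}(x,Z)$, we obtain, with $c=\eta/(1+2\varepsilon)$,
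$$\theta(x)\le-c\qquad\text{if }\operatorname{dist}(x,Z)\ge\varepsilon . \tag{16}$$

**2.** Let $y(x)$ be a point of $Y$ nearest to $x$, and let $j(x)\le q$ be an index with $L_{j(x)}(x)=\psi(x)$. In both cases take the first in a fixed order, so that the choices are Borel. Put
$$\zeta(t,x)=\frac{f(t,y(x))-\ell_{j(x)}(t,x)}{U(x)} .$$
Then $\int_T\zeta(t,x)\,d\mu=\theta(x)$. Only finitely many points $y$ and indices $j$ occur, and $(1+\|x\|)/U(x)$ is bounded. So there is a summable $G$ with $|\zeta(t,x)|\le G(t)$ for all $x$ and $\|b_j(t)\|\le G(t)$ for all $j\le q$.

As $(x_{n-1}-x_n)/\gamma_n\in\partial f_{t_n}(x_n)$, for every $y$ we have
$$\|x_n-y\|^2\le\|x_{n-1}-y\|^2-\|x_n-x_{n-1}\|^2+2\gamma_n\big(f(t_n,y)-f(t_n,x_n)\big).$$
Take $y=y(x_{n-1})$ and use
$$f(t_n,x_n)\ge\ell_{j(x_{n-1})}(t_n,x_{n-1})-G(t_n)\|x_n-x_{n-1}\| .$$
With $U_n=U(x_n)$ this gives
$$U_n^2\le U_{n-1}^2+2\gamma_nU_{n-1}\zeta(t_n,x_{n-1})+\gamma_n^2G(t_n)^2 .$$
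Since $2U_nU_{n-1}\le U_n^2+U_{n-1}^2$ and $U_{n-1}\ge1$,
$$U_n\le U_{n-1}+\gamma_n\zeta(t_n,x_{n-1})+\tfrac12\gamma_n^2G(t_n)^2 .$$
Apply Lemma 3.1 to $\xi_n=\zeta(t_n,x_{n-1})$. Almost surely
$$U_n\le U_{n-1}+\gamma_n\big(\theta(x_{n-1})+r_n\big)+e_n', \tag{17}$$
where $r_n\to0$ and $\sum e_n'$ converges.

**3.** There are infinitely many $p$ with $\operatorname{dist}(x_p,Z)<\varepsilon$. Otherwise (16), (17) and $\sum\gamma_n=\infty$ would give $U_n\to-\infty$.

For large $n$ let $p=p(n)$ be the last such index smaller than $n$. Then $p(n)\to\infty$ and $U_p\le\sqrt{1+4\varepsilon^2}$. When $n$ is so large that $|r_k|\le c$ for all $k>p$, (16) and (17) give
$$U_n\le\sqrt{1+4\varepsilon^2}+\gamma_{p+1}\Big(\int_TG\,d\mu+c\Big)+\sum_{k=p+1}^ne_k' .$$
The last two terms tend to zero. Hence almost surely
$$\limsup_n\operatorname{dist}(x_n,Z)\le\limsup_n\operatorname{dist}(x_n,Y)\le2\varepsilon .$$
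Taking $\varepsilon=1,\frac12,\frac13,\dots$ proves (i).

**4.** We show that (i) implies (S). If $\sum\gamma_n<\infty$, take $f(t,x)=\|x\|$ and $\|x_0\|>\sum\gamma_n$. Then $Z=\{0\}$ and $\|x_n-x_{n-1}\|\le\gamma_n$, so $x_n\not\to0$.

If the bound on $N$ fails, take $f(t,x)=\|x\|+\xi(t)\langle e,x\rangle$, where $\|e\|=1$ and $\xi$ is the symmetric variable satisfying (15). Again $Z=\{0\}$. Almost surely
$$\|x_n-x_{n-1}\|\ge\gamma_n\big(|\xi(t_n)|-1\big)\ge1$$
for infinitely many $n$, so $x_n\not\to0$.

**5.** Let $\dim X=\infty$ and $\tau_n=\gamma_1+\dots+\gamma_n\to\infty$. Choose $n_1<n_2<\dots$ with $\tau_{n_i}\ge4^i$. Then choose angles $\omega_i\in(0,\pi/4)$ so small that $\kappa_i=\cos2\omega_i$ satisfies $\kappa_i^{\,n_{i+1}}\ge\frac12$. Let $e_1,e_1',e_2,e_2',\dots$ be an orthonormal basis of $X$, and put
$$e_i^\pm=\cos\omega_i\,e_i\pm\sin\omega_i\,e_i',\qquad v=\sum_i2^{-i}e_i .$$
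Let $X_\pm$ be the closed span of the vectors $e_i^\pm$, and $P_\pm$ the orthogonal projection onto it. Take $T=\{+,-\}$ and
$$f_\pm=\delta_{X_\pm}-\langle v,\cdot\rangle,$$
where $\delta$ denotes the indicator function. Then (A₁), (A₂) hold and $D=X_+\cap X_-=\{0\}$. The iteration is $x_n=P_{t_n}(x_{n-1}+\gamma_nv)$.

Fix $i$. The component of $x_n$ in the plane spanned by $e_i,e_i'$ has the form $\rho_ne_i^{t_n}$. Starting from $\rho_0=0$, we get by induction that $\rho_n\geq0$ and
$$\rho_n\ge\kappa_i(\rho_{n-1}+2^{-i}\gamma_n).$$
So $\rho_n\ge\kappa_i^n2^{-i}\tau_n$. For $n_i\le n\le n_{i+1}$ this gives $\|x_n\|\ge2^{i-1}$. This proves (α) and, together with Step 4, shows that (i) implies (ii).

**6.** Let $X=\mathbb R^2$, with points $(s,r)$, and assume (S). Put
$$Q=[-1,1]\times[0,\infty),\qquad Q_0=[-1,1]\times\{0\}.$$
For numbers $1=K_1<K_2<\dots$, to be chosen below, define
$$\lambda_k(s,r)=4^{-k}\big((-1)^ks-2\big)-K_kr,\qquad g_k=\delta_Q+\max_{i\le k}\lambda_i .$$
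Take $T=\{1,2\}$, $f_1=\sup_kg_k$ and $f_2=\delta_{Q_0}$.

On $Q_0$ the functions $\lambda_k$ increase to zero. Hence $f$ satisfies (A₁), (A₂) and $I_f=\delta_{Q_0}$. If $f_1$ is replaced by $g_k$, the integral functional has the unique minimizer $z_k=((-1)^{k+1},0)$. Let $x_n^{(k)}$ denote the iterates for this modified integrand, with the same sample and the same starting point $0$.

All the iterates lie in $Q$. If $g$ is $f_1$ or one of the $g_k$, then $g(s,r)+r$ is nonincreasing in $r$ on $Q$. The function $r\mapsto\frac12(r-r_0)^2-\gamma r$ is strictly decreasing for $r<r_0+\gamma$. Therefore
$$\operatorname{prox}_{\gamma g}(Q)\subset Q\cap\{r\ge\gamma\}. \tag{18}$$

Suppose $K_1,\dots,K_k$ have been chosen. By the implication already proved, $x_n^{(k)}\to z_k$ almost surely. Choose $n_k>n_{k-1}$ (with $n_0=0$) such that
$$\mathbb P\big(\|x_{n_k}^{(k)}-z_k\|>\tfrac12\big)\le2^{-k}.$$
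Put $d_k=\min_{n\le n_k}\gamma_n$ and $K_{k+1}=K_k+1/d_k$. On $Q\cap\{r\ge d_k\}$ we then have, for all $i>k$,
$$\lambda_i\le-K_ir\le-1-r\le\lambda_1 .$$
So $f_1=g_k$ on this set. By (18), the proximal mappings of $\gamma_nf_1$ and $\gamma_ng_k$ agree on $Q$ for $n\le n_k$. Thus $x_{n_k}=x_{n_k}^{(k)}$.

By the Borel–Cantelli lemma, almost surely $\|x_{n_k}-z_k\|\le\frac12$ for all large $k$. Since $\|z_{k+1}-z_k\|=2$, the sequence $(x_n)$ has no limit. This proves (β). □
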